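# Sharp Exactness Conditions for Simple Penalty and Barrier-Penalty Functions in Nonlinear Constrained Optimization

Claude

*Autonomous unpublished manuscript*

Liu and Zhao proved that a logarithmic barrier-penalty function, whose barrier parameter is a decision variable, is exact under the extended Mangasarian–Fromovitz condition. We find the precise condition for constraints with Hölder continuous gradients. The function is exact at a feasible point for every $C^1$ objective if and only if the distance $d$ to the feasible set and the constraint violation $v$ satisfy $d=o(v\ln(1/v))$ there. This is strictly weaker than metric subregularity. When the condition fails, we determine the size of the objective gradient at which exactness is lost. The results extend to conic constraints. For their penalty function for equality constraints, with a Lipschitz Jacobian and exponents $\alpha<3\beta$, we prove that exactness for every $C^1$ objective is equivalent to metric subregularity.

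## 1. Introduction

An exact penalty function replaces a constrained problem by one problem with simple or no constraints. Two properties are wanted. The *direct* property says that local solutions of the original problem minimize the penalty function locally. It is closely tied to calmness and error bounds [1, 2]. The *reverse* property says that the penalty function has no other local minimizers [3]. This is the property on which a local solver depends.

Huyer and Neumaier [4] added a variable $\varepsilon$ and obtained an exact penalty function that is smooth for $\varepsilon>0$. Liu and Zhao [5] gave two functions of this type. One treats equations, and the other is
$$f(x)-\varepsilon\sum_{j=1}^m\ln(\varepsilon-g_j(x))+\sigma\varepsilon \tag{1}$$
for inequalities $g_j(x)\le 0$. Their Theorems 2 and 4 give the reverse property under, respectively, a full rank condition and the extended Mangasarian–Fromovitz constraint qualification (EMFCQ). We read these theorems as their proofs require: $\sigma_k\to+\infty$, and the qualification holds at the limit points of the minimizers.

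Dolgopolik [6] showed that the Huyer–Neumaier function has the direct property exactly when the standard nonsmooth penalty function has it. In [7] he gave general criteria for the absence of infeasible stationary points, in terms of the rate of steepest descent of the penalty term. The separation condition of Abbasov [8], which goes back to Demyanov, gives both properties for the standard nonsmooth penalty function. It implies the Lipschitz error bound $d\le Cv$, also called metric subregularity. For constraints with Lipschitz gradients, Andreani et al. [9] proved that this bound is the weakest qualification keeping the multipliers of a safeguarded augmented Lagrangian method bounded, and that it is equivalent to a Polyak–Łojasiewicz inequality. Weaker error bounds give the direct property of suitable lower-order penalties, but in general they do not give gradient inequalities [10]. Bounds of order $v\ln(1/v)$, called entropic, were found for the exponential cone by Lindstrom, Lourenço, and Pong [11]. Penalty-barrier methods that drive the barrier parameter to zero in an outer loop are treated in [12].

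We show that (1) remains exact beyond metric subregularity, and we determine how far. Suppose that the $\nabla g_j$ are locally Hölder continuous. Our main result, Theorem 8, states that the direct and the reverse property, each required for all $C^1$ objectives, are both equivalent to $d=o(v\ln(1/v))$. It also gives one sharp threshold on $\|\nabla f\|$ for the two properties. If a relaxed feasible set is bounded and $\varepsilon$ is confined to a short enough interval, Theorem 9 identifies the admissible $\sigma$; they do not depend on the objective.

We prove these results for conic constraints. The equivalences also hold with the weight $\varepsilon^q$, $0<q\le1$, and the bound $d=o(v^q\ln(1/v))$. Here any $q>1/2$ is allowed for Lipschitz gradients, and any $q$ for convex constraints. Section 2 treats the function for equations and provides two lemmas used in both sections.

Throughout, $\mathscr F$ is the feasible set, $d(x)$ is the Euclidean distance to it, and $N(x,r)$ is a closed ball. Objectives belong to $C^1(\mathbb R^n)$. We write $L(\cdot)$ for the set of local minimizers with finite value, $(P)$ for the original problem, and $(P_\sigma)$ for the penalty problem. At $x^*\in\mathscr F$ the two properties are as follows.

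**(D)** If $x^*\in L(P)$, then $(x^*,0)\in L(P_\sigma)$ for all large $\sigma$.

**(R)** If $\sigma_k\to+\infty$, $(x^k,\varepsilon_k)\in L(P_{\sigma_k})$, and $x^k\to x^*$, then $\varepsilon_k=0$ and $x^k\in L(P)$ for all large $k$.

For $\varepsilon=0$, both penalty functions equal $f$ on $\mathscr F$ and $+\infty$ elsewhere. So in (R) only $\varepsilon_k=0$ needs proof. Our necessity statements always refer to a class of objectives, not to one given objective.

## 2. Exactness of the Simple Penalty Function for Equality Constrained Optimization Problems

Let $F:\mathbb R^n\to\mathbb R^m$ be $C^1$, with Jacobian $\nabla F$, and consider
$$(P)\qquad \min f(x)\quad\text{s.t.}\quad F(x)=0. \tag{2}$$
All statements here are local, so we omit the open set that contains $x$ in [5]. The penalty problem $(P_\sigma)$ is to minimize over $\mathbb R^n\times\mathbb R$ the function given for $\varepsilon\ne0$ by
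$$\overline f_\sigma(x,\varepsilon)=f(x)+\tfrac12\varepsilon^{-\alpha}\|F(x)-\varepsilon^\gamma w\|^2+\sigma\varepsilon^\beta. \tag{3}$$
Here $w\in\mathbb R^m$ is fixed, $\gamma>\alpha\ge\beta\ge2$ are integers, and $\alpha,\beta$ are even.

With $\lambda=\varepsilon^{-\alpha}(F(x)-\varepsilon^\gamma w)$, a stationary point with $\varepsilon\neq0$ satisfies
$$\nabla f(x)+\nabla F(x)^T\lambda=0,\qquad \tfrac\alpha2\|\lambda\|^2+\gamma\varepsilon^{\gamma-\alpha}\langle\lambda,w\rangle=\beta\sigma\varepsilon^{\beta-\alpha}. \tag{4}$$

We first construct the objectives that detect a failure of exactness. The smoothing in the last step of the proof is a standard use of a partition of unity.

**Lemma 1.** *Let $\mathscr F\subset\mathbb R^n$ be closed, $x^k\notin\mathscr F$, $x^k\to x^*\in\mathscr F$, and $d_k=d(x^k)$. Let $a_k>0$ and $a_k/d_k\to\rho\in[0,\infty)$. If $\rho>0$, suppose also that for some $C$ and $\tau>1$,*
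$$d\big((y+z)/2\big)\le C\|y-z\|^\tau\quad\text{for all }y,z\in\mathscr F\text{ near }x^*. \tag{5}$$
*Then there are $r>0$ and $f\in C^1(\mathbb R^n)$ such that $f(x^*)=0$, $\|\nabla f(x^*)\|=\rho$, $f>0$ on $\mathscr F\cap N(x^*,r)\setminus\{x^*\}$, and $f(x^k)<-a_k$ for infinitely many $k$.*

*Proof.* Let $y^k\in\mathscr F$ be nearest to $x^k$, and put $u^k=(x^k-y^k)/d_k$. Passing to a subsequence, assume $u^k\to u$. We discard finitely many $k$ when necessary.

*Step 1.* Suppose $\rho>0$. Take $r$ such that (5) holds in $N(x^*,3r)$ and $C(2r)^{\tau-1}\le1/4$, and assume $y^k\in N(x^*,r)$. We claim that there is $C_1$ with
$$\langle u^k,z-y^k\rangle\le C_1\|z-y^k\|^\tau\quad\text{for all }k\text{ and all }z\in\mathscr F\cap N(x^*,r). \tag{6}$$
Set $z_0=z$, and let $z_{i+1}\in\mathscr F$ be nearest to $(y^k+z_i)/2$. Put $t_i=\|z_i-y^k\|$ and $h_i=2^i(z_i-y^k)$. By (5) and induction,
$$t_{i+1}\le\tfrac34t_i,\qquad \|h_{i+1}-h_i\|\le2Ct_i^{\tau-1}\|h_i\|.$$
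Since $\sum_it_i^{\tau-1}=O(t_0^{\tau-1})$, we get $\|h_i\|=O(t_0)$, and then $\|h_i-h_0\|\le C_1t_0^\tau$. The constants do not depend on $i,k,z$. The inequality $\|x^k-z_i\|\ge d_k$ gives $\langle u^k,h_i\rangle\le t_i\|h_i\|/(2d_k)$, which tends to $0$ as $i\to\infty$. This proves (6).

*Step 2.* If $\rho=0$, let $r=1$. Define
$$\chi_k(x)=\begin{cases}\|x-x^k\|-d_k,&\rho=0,\\ -\langle u^k,x-y^k\rangle+C_1\|x-y^k\|^\tau,&\rho>0.\end{cases}$$
In both cases $\chi_k\ge0$ on $\mathscr F\cap N(x^*,r)$, $\chi_k(x^*)\to0$, and $\chi_k(x^k)/d_k\to-1$. Hence the numbers $c_k=-(a_k+3d_k^2)/\chi_k(x^k)$ are positive for large $k$ and tend to $\rho$. Put
$$\ell_k(x)=c_k\chi_k(x)+\|x-y^k\|^2+d_k^2,\qquad \varphi=\inf_k\ell_k.$$
Then $\varphi$ is locally Lipschitz, $\varphi(x^*)=0$, and $\varphi(x^k)\le-a_k-d_k^2$. On $\mathscr F\cap N(x^*,r)$ we have $\ell_k(z)\ge\|z-y^k\|^2+d_k^2$, so $\varphi>0$ there except at $x^*$.

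Let $G(x)=\varphi(x)+\rho\langle u,x-x^*\rangle$. Given $\eta>0$, there are $k_0$ and a ball about $x^*$ on which $\ell_k+\rho\langle u,\cdot\rangle$ is $\eta$-Lipschitz for all $k\ge k_0$. Since $\ell_k(x^*)>0=\inf_{j\ge k_0}\ell_j(x^*)$ for $k<k_0$, we have $\varphi=\inf_{k\ge k_0}\ell_k$ on a smaller ball. Thus the Lipschitz constant of $G$ on $N(x^*,\delta)$ tends to $0$ with $\delta$.

*Step 3.* Let $\{\zeta_i\}_{i\in\mathbb Z}$ be a smooth partition of unity on $\mathbb R^n\setminus\{x^*\}$, with $\|\nabla\zeta_i\|=O(2^i)$ and $\zeta_i$ supported in
$$A_i=\{x:2^{-i-1}\le\|x-x^*\|\le2^{1-i}\}.$$
Choose $\eta_i>0$ not exceeding $4^{-i}$, the values of $\varphi$ on $A_i\cap\mathscr F\cap N(x^*,r)$, or the finitely many $d_k^2$ with $x^k\in A_i$. Let $G_i$ be a mollification of $G$ of radius at most $2^{-i}$, with $|G_i-G|<\eta_i$ on $A_i$.

Put $\widetilde G=\sum_i\zeta_iG_i$ and $\widetilde G(x^*)=0$. This function is continuous, and
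$$\nabla\widetilde G=\sum_i\zeta_i\nabla G_i+\sum_i(G_i-G)\nabla\zeta_i\longrightarrow0\quad\text{as }x\to x^*.$$
So $\widetilde G\in C^1$ and $\nabla\widetilde G(x^*)=0$. The function $f=\widetilde G-\rho\langle u,\cdot-x^*\rangle$ has all the required properties. □

**Lemma 2.** *Let $E$ be a compact interval containing $0$, and let $\theta>0$. Let $\Theta:N(x^*,r)\times E\to(-\infty,+\infty]$ be lower semicontinuous, with $\Theta(x,0)=0$ for $x\in\mathscr F$ and $\Theta(x,0)=+\infty$ otherwise. Suppose that $f(x^*)=0$ and $f>0$ on $\mathscr F\cap N(x^*,r)\setminus\{x^*\}$. If $f+\Theta+\sigma|\varepsilon|^\theta$ takes a negative value for every $\sigma>0$, then its minimizers $(x_\sigma,\varepsilon_\sigma)$ satisfy $\varepsilon_\sigma\ne0$ and tend to $(x^*,0)$ as $\sigma\to+\infty$.*

*Proof.* The minimum is attained and is negative, so $\varepsilon_\sigma\ne0$. Since $f+\Theta$ is bounded below, $\varepsilon_\sigma\to0$. Every cluster point $\bar x$ of $x_\sigma$ satisfies $f(\bar x)+\Theta(\bar x,0)\le0$, and therefore $\bar x=x^*$. □

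Next we show that for equations a good enough Hölder error bound is already a Lipschitz bound. The use of singular values is related to the work of Behling and Iusem [13], who deduced constant rank on the solution set from the Lipschitz bound.

**Theorem 3.** *Let $\nabla F$ be Hölder continuous of order $\nu\in(0,1]$ near $x^*\in\mathscr F$. If $d(x)\le C\|F(x)\|^p$ near $x^*$, where $p(1+\nu)>1$, then for some $C'$,*
$$d(x)\le C'\|F(x)\|\quad\text{near }x^*. \tag{7}$$

*Proof.* Let the hypotheses hold on $N(x^*,3r)$, with Hölder constant $M>0$. Take $z\in\mathscr F\cap N(x^*,r)$ and a singular value $s>0$ of $\nabla F(z)$. Choose unit vectors with $\nabla F(z)h=su$ and $\nabla F(z)^Tu=sh$. Define $t>0$ by $s=2M(2t)^\nu$.

Suppose $t\le r$. On $N(z,2t)$ we have $\|\nabla F-\nabla F(z)\|\le s/2$. Hence $\|F(z+th)\|\le3st/2$. Moreover, $\langle u,F\rangle$ is $(3s/2)$-Lipschitz on this ball and is at least $st/2$ at $z+th$. It follows that
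$$t/3\le d(z+th)\le C(3st/2)^p=C\big(3\cdot2^\nu Mt^{1+\nu}\big)^p.$$
Since $p(1+\nu)>1$, this bounds $t$ away from zero. Thus all nonzero singular values at such points $z$ are at least some $s_0>0$.

Now let $x\in N(x^*,r/2)\setminus\mathscr F$, and let $z\in\mathscr F$ be nearest to $x$. For $h\in\ker\nabla F(z)$ we have $d(z+th)=O(|t|^{p(1+\nu)})=o(|t|)$. So $\|x-z\|\le\|x-z-th\|+o(|t|)$ for both signs of $t$, which gives $\langle x-z,h\rangle=0$. Therefore $\|F(x)\|\ge s_0d(x)-Md(x)^{1+\nu}$, and (7) follows. □

**Theorem 4.** *Let $x^*\in\mathscr F$. Suppose either that $\alpha=\beta$, or that $\nabla F$ is Hölder continuous of order $\nu\in(0,1]$ near $x^*$ and $\alpha<(1+2\nu)\beta$. For the function (3), the following are equivalent:*

(a) *the error bound (7) holds;*

(b) *(R) holds at $x^*$ for every objective;*

(c) *(D) holds at $x^*$ for every objective.*

*Proof.* Assume (a), and suppose that $\varepsilon_k\ne0$ along a sequence as in (R). Multiplying the second equation in (4) by $\varepsilon^{2\alpha}$ gives
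$$\beta\sigma\varepsilon^{\alpha+\beta}=\tfrac\alpha2\|F\|^2+(\gamma-\alpha)\varepsilon^\gamma\langle F,w\rangle-(\gamma-\tfrac\alpha2)\varepsilon^{2\gamma}\|w\|^2\le C\|F\|^2.$$
Hence $F(x^k)\ne0$ and $\varepsilon_k\to0$. By (4), $\|\lambda^k\|\to\infty$. The vectors $\xi^k=\varepsilon_k^{-\alpha}F(x^k)=\lambda^k+o(1)$ therefore satisfy $\|\xi^k\|\to\infty$, while $\nabla F(x^k)^T\xi^k$ is bounded.

If $y^k\in\mathscr F$ is nearest to $x^k$, then $\nabla F(x^k)(x^k-y^k)=F(x^k)+o(d(x^k))$. Taking the inner product with $\xi^k/\|\xi^k\|$ yields $\|F(x^k)\|=o(d(x^k))$. This contradicts (a), so (b) holds.

If (a) holds and $x^*\in L(P)$, comparison with a nearest feasible point gives $f(x)\ge f(x^*)-A\|F(x)\|$ near $x^*$, for some $A$. For $0<|\varepsilon|\le1$,
$$A\|F(x)\|\le\tfrac12\varepsilon^{-\alpha}\|F(x)-\varepsilon^\gamma w\|^2+\big(\tfrac12A^2+A\|w\|\big)\varepsilon^\beta.$$
This proves (c).

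Finally, let (a) fail, and put $p=2\beta/(\alpha+\beta)$. Either $p=1$ or Theorem 3 applies. So there are infeasible $x^k\to x^*$ with $\|F(x^k)\|^p=o(d(x^k))$. For $\varepsilon_k=\|F(x^k)\|^{2/(\alpha+\beta)}$ and large $k$,
$$\overline f_\sigma(x^k,\varepsilon_k)\le f(x^k)+(1+\|w\|^2+\sigma)\|F(x^k)\|^p.$$
Take $f$ from Lemma 1 with $a_k=(d(x^k)\|F(x^k)\|^p)^{1/2}$ and $\rho=0$. For every $\sigma$, the right side is negative for infinitely many $k$. Thus (D) fails, and (R) fails by Lemma 2 with $E=[-1,1]$. □

For $\alpha=\beta$, the sufficiency of (7) is close to the results in [6, 7, 9]. Theorem 4 adds that, for a Lipschitz Jacobian, raising $\alpha$ within $\alpha<3\beta$ gains nothing.

This range is sharp. If $F(x)=x^2$ and $\alpha\ge3\beta$, then (7) fails at $0$. But along a sequence violating (R), the equations (4) would give, for some $c>0$,
$$|\nabla F(x^k)\xi^k|^2=4\varepsilon_k^\alpha|\xi^k|^3\ge c\,\sigma_k^{3/2}|\varepsilon_k|^{(3\beta-\alpha)/2}\to\infty.$$
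This is impossible, so (R) holds for every objective.

## 3. Exactness of the Barrier-Penalty Function for Inequality Constrained Optimization Problems

Let $K\ne\mathbb R^m$ be a closed convex cone, $e\in\operatorname{int}K$, and $g\in C^1(\mathbb R^n,\mathbb R^m)$. Consider
$$(P)\qquad\min f(x)\quad\text{s.t.}\quad -g(x)\in K. \tag{8}$$
We assume that $\mathscr F\neq\emptyset$. No strictly feasible point is required, so an equation may be entered as two inequalities.

Let $K^*$ be the dual cone. The set $\Lambda=\{\lambda\in K^*:\langle\lambda,e\rangle=1\}$ is compact. Define
$$\pi(s)=\min_{\lambda\in\Lambda}\langle\lambda,s\rangle,\qquad v(x)=\max_{\lambda\in\Lambda}\langle\lambda,g(x)\rangle=\min\{t:te-g(x)\in K\}.$$
Then $\mathscr F=\{v\le0\}$, $\operatorname{int}K=\{\pi>0\}$, and $\pi(\varepsilon e-g(x))=\varepsilon-v(x)$.

Let $B$ be a convex $C^1$ function on $\operatorname{int}K$ such that:

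**(B1)** $B(ts)=B(s)-\vartheta\ln t$ for all $t>0$, where $\vartheta>0$;

**(B2)** $B+\ln\pi$ is bounded below on bounded subsets of $\operatorname{int}K$.

Differentiating (B1), and letting $t\to\infty$ in $B(th)\ge B(s)+\langle\nabla B(s),th-s\rangle$ for $h\in\operatorname{int}K$, we get
$$-\nabla B(s)\in K^*,\qquad\langle-\nabla B(s),s\rangle=\vartheta. \tag{9}$$
In particular, $B(s+h)\le B(s)$ for $h\in K$, and $\langle\nabla B(s),e\rangle<0$.

The barriers $-\sum_j\ln s_j$ and $-\ln\det s$ satisfy (B1) and (B2). So does every logarithmically homogeneous self-concordant barrier, and every pointed cone $K$ has one [14]. Indeed, for such a barrier the open Dikin ellipsoid lies in $\operatorname{int}K$ [14], so $\frac{d^2}{dt^2}B(s+te)\ge(\pi(s)+t)^{-2}$. The first derivative is nonpositive, and two integrations give $B(s)\ge B(s+e)+\ln(1+1/\pi(s))$. This implies (B2).

Put $b(x,\varepsilon)=B(\varepsilon e-g(x))$ if $\varepsilon>v(x)$, and $b(x,\varepsilon)=+\infty$ otherwise. Fix $q\in(0,1]$, and for $\sigma\in\mathbb R$ define
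$$\widetilde p_\sigma(x,\varepsilon)=\begin{cases}f(x),&\varepsilon=0,\ x\in\mathscr F,\\ f(x)+\varepsilon^q\big(b(x,\varepsilon)+\sigma\big),&\varepsilon>\max\{0,v(x)\},\\ +\infty,&\text{otherwise}.\end{cases} \tag{10}$$
By (B2), this function is lower semicontinuous. The penalty problem $(P_\sigma)$ is to minimize it over $\mathbb R^n\times[0,\bar\varepsilon]$, where $\bar\varepsilon>0$.

The *standard case* is $K=\mathbb R^m_+$, $e=(1,\dots,1)$, and $B(s)=-\sum_j\ln s_j$. Then $v=\max_jg_j$ and $\vartheta=m$, and (10) with $q=1$ is the function (1).

For $\varepsilon>\max\{0,v(x)\}$, write $\lambda=-\nabla B(\varepsilon e-g(x))$. Then
$$\nabla_x\widetilde p_\sigma=\nabla f(x)+\varepsilon^q\nabla g(x)^T\lambda,\qquad \partial_\varepsilon\widetilde p_\sigma=q\varepsilon^{q-1}(b+\sigma)-\varepsilon^q\langle\lambda,e\rangle. \tag{11}$$
A local minimizer with $\varepsilon>0$ satisfies $\nabla_x\widetilde p_\sigma=0$ and $\partial_\varepsilon\widetilde p_\sigma\le0$.

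We use the following regularity assumption at $x^*\in\mathscr F$.

**(H)** There are $M\ge0$ and $\mu>1/q$ such that, for all $x,y$ near $x^*$,
$$g(y)-g(x)-\nabla g(x)(y-x)+M\|y-x\|^\mu e\in K.$$

It holds if $\nabla g$ is locally Hölder continuous of order $\nu$ and $q(1+\nu)>1$; for $q=1$, any $\nu>0$ suffices. It holds for every $q$, with $M=0$, if $g$ is convex with respect to $K$.

Let $\psi(t)=t^q\ln(1/t)$, which is increasing for small $t>0$. Define
$$\kappa(x^*)=\liminf_{\substack{x\to x^*\\x\notin\mathscr F}}\frac{\psi(v(x))}{d(x)},\qquad \rho(x^*)=\liminf_{\substack{(x,\varepsilon)\to(x^*,0)\\0<v(x)<\varepsilon}}\frac{\varepsilon^qb(x,\varepsilon)}{d(x)}. \tag{12}$$
Both are $+\infty$ at interior points of $\mathscr F$. The condition $\kappa(x^*)=+\infty$ means that $d=o(\psi(v))$ at $x^*$. It follows from the Lipschitz error bound
$$d(x)\le C\max\{0,v(x)\}\quad\text{near }x^*. \tag{13}$$

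**Lemma 5.** *For $x^*\in\mathscr F$, one has $\kappa(x^*)\le\rho(x^*)\le\vartheta\kappa(x^*)$.*

*Proof.* For $0<v(x)<\varepsilon$, (B2) gives $b\ge\ln(1/\varepsilon)-C$. Hence $\varepsilon^qb\ge(1-o(1))\psi(v(x))$, which proves the first inequality.

For $\varepsilon=(1+\eta)v(x)$ with $\eta>0$, (9) and (B1) give $b\le B(\eta v(x)e)=B(e)+\vartheta\ln(1/(\eta v(x)))$. Thus $\rho\le(1+\eta)^q\vartheta\kappa$. Let $\eta\to0$. □

We first locate the limits of minimizers for which $\varepsilon$ stays away from zero. Call $x$ *stationary for $v$* if some $\lambda\in\Lambda$ satisfies $\langle\lambda,g(x)\rangle=v(x)$ and $\nabla g(x)^T\lambda=0$.

**Theorem 6.** *Suppose that $\sigma_k\to+\infty$, $(x^k,\varepsilon_k)\in L(P_{\sigma_k})$, and $(x^k,\varepsilon_k)\to(x^*,\varepsilon_*)$ with $\varepsilon_*>0$. Then $v(x^*)=\varepsilon_*$, and $x^*$ is stationary for $v$.*

*Proof.* By (B2), $b(x^k,\varepsilon_k)$ is bounded below. So $\partial_\varepsilon\widetilde p_{\sigma_k}\le0$ forces $t_k=\langle\lambda^k,e\rangle\to\infty$. Let $\lambda\in\Lambda$ be a cluster point of $\lambda^k/t_k$. From (11) we obtain $\nabla g(x^*)^T\lambda=0$, and from (9) we obtain $\langle\lambda,\varepsilon_*e-g(x^*)\rangle=0$. Hence $\varepsilon_*=\langle\lambda,g(x^*)\rangle\le v(x^*)\le\varepsilon_*$. □

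Near a feasible point, the multipliers need not be bounded. We avoid estimating them by differentiating in a direction along which they cancel.

**Theorem 7.** *Let $x^*\in\mathscr F$ satisfy (H) or (13), and let $\|\nabla f(x^*)\|<q\rho(x^*)$. Let $\sigma_0$ satisfy $\sigma_0+b(x^*,0)>0$, which is no restriction if $v(x^*)=0$. Then there are $\delta,c>0$ such that, whenever $\sigma\ge\sigma_0$, $\|x-x^*\|<\delta$, and $\max\{0,v(x)\}<\varepsilon<\delta$,*
$$\|\nabla_x\widetilde p_\sigma(x,\varepsilon)\|+\max\{0,\partial_\varepsilon\widetilde p_\sigma(x,\varepsilon)\}\ge c, \tag{14}$$
$$\widetilde p_\sigma(x,\varepsilon)\ge f(y)+c\max\{d(x),\varepsilon\}, \tag{15}$$
*where $y$ is any feasible point nearest to $x$.*

*Consequently, for $\sigma\ge\sigma_0$, the sets $L(P_\sigma)$ and $L(P)\times\{0\}$ coincide in the region $\|x-x^*\|<\delta$, $\varepsilon<\delta$. Both (D) and (R) hold at $x^*$.*

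*Proof.* All limits are taken as $(x,\varepsilon)\to(x^*,0)$ with $\varepsilon>\max\{0,v(x)\}$.

If $v(x^*)<0$, then $y=x$, $\lambda$ is bounded, and $b+\sigma_0$ has a positive limit. Both estimates then follow from (10) and (11).

Let $v(x^*)=0$. By (B2), $b\to+\infty$. Put $T=\varepsilon^q(b+\sigma_0)$. Choose $L_1,L_2$ with $\|\nabla f(x^*)\|<L_1<qL_2$ and $L_2<\rho(x^*)$. Near the limit point, $f$ is $L_1$-Lipschitz and
$$d(x)\le T/L_2,\qquad\varepsilon\le T,\qquad\varepsilon^q=o(T). \tag{16}$$
Therefore $\widetilde p_\sigma\ge f(y)-L_1d(x)+T\ge f(y)+(1-L_1/L_2)T$, which gives (15).

We claim that there is $\omega\ge0$ with $\omega=o(\varepsilon)$ and
$$g(y)-g(x)-\nabla g(x)(y-x)+\omega e\in K. \tag{17}$$
For feasible $x$, take $\omega=0$. For infeasible $x$, we have $0<v(x)<\varepsilon$, and there are two cases.

- Under (13), the $C^1$ property of $g$ and $e\in\operatorname{int}K$ allow $\omega=o(d(x))=o(v(x))$.
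- Under (H), Lemma 5 gives $\kappa(x^*)>0$, so $d(x)=O(\psi(v(x)))$. Then $\omega=Md(x)^\mu=o(v(x))$, because $q\mu>1$.

Add $-g(y)\in K$ to (17), and take the inner product with $\lambda\in K^*$. By (9), $\langle\lambda,g(x)\rangle=\varepsilon\langle\lambda,e\rangle-\vartheta$, so
$$\langle\lambda,\nabla g(x)(x-y)\rangle\ge(\varepsilon-\omega)\langle\lambda,e\rangle-\vartheta.$$
Combining this with (11), we see that the terms containing $\lambda$ cancel:
$$\begin{aligned}\langle\nabla_x\widetilde p_\sigma,x-y\rangle+(\varepsilon-\omega)\partial_\varepsilon\widetilde p_\sigma&\ge-L_1d(x)+\varepsilon^q\Big[q\Big(1-\frac\omega\varepsilon\Big)(b+\sigma)-\vartheta\Big]\\&\ge\Big(q-\frac{L_1}{L_2}-o(1)\Big)T.\end{aligned} \tag{18}$$
This is uniform in $\sigma\ge\sigma_0$. The left side of (18) is at most $\max\{d(x),\varepsilon\}$ times the left side of (14). Now (16) yields (14).

By (14), no local minimizer in the stated region has $\varepsilon>0$. If $\bar x\in L(P)$ and $\|\bar x-x^*\|<\delta$, then (15) and $\|y-\bar x\|\le2\|x-\bar x\|$ show that $(\bar x,0)\in L(P_\sigma)$. This proves the coincidence of the two sets, and (D).

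Finally, for a sequence as in (R), Theorem 6 and $v(x^*)\le0$ force $\varepsilon_k\to0$. So (R) holds. □

We can now prove the main result.

**Theorem 8.** *Let (H) hold at $x^*\in\mathscr F$.*

(i) *The following are equivalent: (R) holds at $x^*$ for every objective; (D) holds at $x^*$ for every objective;*
$$d(x)=o\Big(v(x)^q\ln\frac1{v(x)}\Big)\quad\text{as }x\to x^*,\ x\notin\mathscr F. \tag{19}$$

(ii) *Let $q=1$ and $A\in[0,\infty)$. The following are equivalent: (R) holds at $x^*$ for every objective with $\|\nabla f(x^*)\|\le A$; (D) holds at $x^*$ for every such objective; $A<\rho(x^*)$.*

(iii) *If (19) fails, there is an objective with $\|\nabla f(x^*)\|=\rho(x^*)$ for which $x^*$ is a strict local minimizer of $(P)$, (R) fails, and $(x^*,0)\notin L(P_\sigma)$ for every $\sigma\in\mathbb R$ and every $\bar\varepsilon>0$.*

*Proof.* By Lemma 5, (19) is equivalent to $\rho(x^*)=+\infty$. So (i) and (ii) follow from Theorem 7 and (iii). To prove (iii), let $\rho=\rho(x^*)<\infty$.

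If $\rho>0$, we must check (5). Let $y,z\in\mathscr F$ be near $x^*$, and let $x$ be their midpoint. Averaging (H) for the pairs $(x,y)$ and $(x,z)$ gives $v(x)\le M\|y-z\|^\mu$. If $x\notin\mathscr F$, then $\kappa(x^*)>0$ gives
$$d(x)\le C\psi(M\|y-z\|^\mu)\le C'\|y-z\|^\tau$$
for any fixed $\tau\in(1,q\mu)$. Thus (5) holds.

Choose $(x^k,\varepsilon_k)\to(x^*,0)$ realizing the lower limit $\rho$ in (12), and put $b_k=b(x^k,\varepsilon_k)$. Since $b_k\to+\infty$, the numbers $a_k=\varepsilon_k^q(b_k+\sqrt{b_k})$ satisfy $a_k/d(x^k)\to\rho$. Let $f$ be given by Lemma 1. For every $\sigma$ and infinitely many $k$,
$$\widetilde p_\sigma(x^k,\varepsilon_k)<\varepsilon_k^q\big(\sigma-\sqrt{b_k}\big)<0=\widetilde p_\sigma(x^*,0).$$
Hence $(x^*,0)\notin L(P_\sigma)$. Lemma 2, with $E=[0,\bar\varepsilon]$ and $\theta=q$, shows that (R) fails. □

We turn to global statements. Put
$$\sigma^*=-\inf_{x\in\mathscr F}b(x,0).$$
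In the standard case, $\sigma^*=\sup\{\sum_j\ln(-g_j(x)):g(x)<0\}$. If there is no strictly feasible point, then $\sigma^*=-\infty$.

**Theorem 9.** *Suppose that $\{v<\varepsilon_0\}$ is bounded for some $\varepsilon_0>0$, and that (H) holds at every feasible point. For $\sigma\in\mathbb R$, the following are equivalent:*

(a) *for every objective there is $\bar\varepsilon>0$ such that $L(P_\sigma)=L(P)\times\{0\}$;*

(b) *$\sigma>\sigma^*$, and (19) holds at every feasible point.*

*Proof.* Assume (b). Theorem 7 applies at every feasible point with $\sigma_0=\sigma$. Finitely many of the resulting open balls cover the compact set $\mathscr F$. Take $\bar\varepsilon<\varepsilon_0$ below all their radii, and so small that they also cover $\{v\le\bar\varepsilon\}$. Every point where the penalty function is finite then lies in one of the regions of Theorem 7. This proves (a).

If (19) fails somewhere, then (a) fails by Theorem 8(iii). If $\sigma\le\sigma^*$, then the lower semicontinuous function $b(\cdot,0)$ attains a finite minimum on $\mathscr F$ at some $\bar x$. For $f=0$ we have $\bar x\in L(P)$. But (9) gives, for all $\varepsilon>0$,
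$$\widetilde p_\sigma(\bar x,\varepsilon)<\varepsilon^q(\sigma-\sigma^*)\le0=\widetilde p_\sigma(\bar x,0).$$
So (a) fails again. □

One may instead fix $\bar\varepsilon$ and increase $\sigma$, as in [5].

**Corollary 10.** *Suppose that $\{v<\bar\varepsilon\}$ is bounded and that no point with $0<v(x)\le\bar\varepsilon$ is stationary for $v$. Suppose that each feasible point satisfies either (13), or both (H) and (19). Then, for every objective, $L(P_\sigma)=L(P)\times\{0\}$ for all large $\sigma$.*

*Proof.* Theorem 7 and a finite cover of $\mathscr F$ give $L(P)\times\{0\}\subset L(P_\sigma)$ for all large $\sigma$. Suppose that there are local minimizers with $\varepsilon_k>0$ and $\sigma_k\to+\infty$. A subsequence converges to some $(x^*,\varepsilon_*)$. By Theorem 6, $\varepsilon_*=0$, so $x^*\in\mathscr F$. This contradicts (R) at $x^*$. □

In the standard case, EMFCQ implies (13) at a feasible point [15], and it excludes stationarity for $v$ at an infeasible point. Thus Theorems 6 and 7 contain Theorems 3 and 4 of [5], with the same $C^1$ assumption on the data.

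A linear matrix inequality satisfies a Hölder error bound on bounded sets [16], and it satisfies (H) with $M=0$. So, for small enough $q$, Theorem 9 applies to every nonempty bounded spectrahedron, without a Slater point and with nonconvex objectives.

The first two examples show that exactness really extends beyond (13).

**Example 11.** In the standard case with $q=1$, take the $C^\infty$ functions
$$g_1(x)=x_1^2x_2,\qquad g_2(x)=x_2-\exp(-1/x_1^4),$$
where the exponential is $0$ for $x_1=0$. Then $\mathscr F=\{x_2\le0\}$. For small $x_2>0$, either $g_2\ge x_2/2$ or $x_1^4>1/\ln(2/x_2)$. Hence $v\ge x_2/\sqrt{\ln(2/x_2)}$, and (19) holds at $0$. By Theorem 7, the function (1) is exact near $(0,0)$ for every objective and every $\sigma\in\mathbb R$.

On the curve $x_2=\exp(-1/x_1^4)$, however, $v=x_1^2d$, so (13) fails. For $f=-x_2$, the origin solves $(P)$ but is not a local minimizer of the $l_1$ penalty function for any parameter. By [6, Theorem 1], the Huyer–Neumaier function considered there is not exact at this point either.

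**Example 12.** Let $K_{\exp}$ be the closure of $\{s\in\mathbb R^3:s_2>0,\ s_1\le s_2\ln(s_3/s_2),\ s_3>0\}$. Take
$$K=K_{\exp}\times\mathbb R_+,\qquad e=(0,1,2,1),\qquad -g(x)=(x_1,x_2,1,-x_2),$$
with $q=1$ and any $B$ satisfying (B1) and (B2). Then $\mathscr F=\{x_1\le0,\ x_2=0\}$.

If $v(x)=t>0$ is small, then $|x_2|\le t$ and $x_1\le2t\ln((1+2t)/(2t))$. Thus $\kappa(0)\ge1/2$. The points $(t\ln(1/t),t)$ have $0<v\le t$, so $\kappa(0)\le1$. Hence the threshold $\rho(0)$ is finite and at least $1/2$.

For $f=-x_1/4$, Theorem 7 gives exactness near $(0,0)$ for every $\sigma$. Yet the solution $0$ has no Lagrange multiplier. Since the data are affine, a multiplier would give $f\ge-Cv$ at infeasible points, and the points above violate this.

The last two examples, both in the standard case, show that (H) cannot be dropped from Theorem 8.

**Example 13.** Let $q\le1/2$, and choose an integer $l$ with $4lq>1$. Take
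$$f=-x_1,\qquad g_{1,2}(x)=2x_1^{4l}-x_2^2\pm x_1^{2l}x_2.$$
Then $v=(2x_1^{2l}-|x_2|)(x_1^{2l}+|x_2|)$. At infeasible points $d\le2x_1^{2l}-|x_2|$, so $v\ge d^2/2$ and (19) holds at $0$.

Substitute $x=(t\xi_1,t^{2l}\xi_2)$, $\varepsilon=t^{4l}\eta$, and $\sigma=t^{1-4lq}$. This gives
$$t^{-1}\widetilde p_\sigma=-\xi_1+\eta^q+\sigma^{-1}\eta^q\big(b(\xi,\eta)+8l\ln(1/t)\big). \tag{20}$$
For $|\xi_2|<\xi_1^{2l}$ we have $v(\xi)\ge2\xi_1^{4l}$, with equality only at $\xi_2=0$. The function $-\xi_1+2^q\xi_1^{4lq}$ has a strict minimizer on $\xi_1>0$. So $-\xi_1+\eta^q$ has a strict local minimizer on $\{\eta\ge v(\xi)\}$, with $\eta>0$.

Take a small closed ball about this point, and let $t\to0$. The last term of (20) is uniformly at least $-o(1)$ on the ball, and it tends to $0$ wherever $\eta>v(\xi)$. Hence the minimizers of (20) over the ball converge to its center. They give local minimizers of $\widetilde p_\sigma$ with $\varepsilon>0$, $\sigma\to+\infty$, and $x\to0$. Thus (R) fails, and the restriction $q>1/2$ is sharp even for polynomial constraints.

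**Example 14.** Let $q=m=n=1$ and $f=0$. Let $g$ be a $C^1$ function that vanishes for $x\le0$, is positive for $x>0$, and equals
$$x\,(\ln(1/x))^{-1/2}\big(2+\sin(3\ln x)\big)$$
for small $x>0$. Then (19) holds at $0$. But
$$g'(x)=(\ln(1/x))^{-1/2}\big(2+\sin(3\ln x)+3\cos(3\ln x)+o(1)\big)$$
changes sign infinitely often, so $g$ has local minimizers $x^k\downarrow0$.

For any $\sigma_k\to+\infty$, let $\varepsilon_k>0$ minimize $\widetilde p_{\sigma_k}(x^k,\cdot)$ on $[0,\bar\varepsilon]$. Since $\widetilde p_\sigma$ increases with $g(x)$, the point $(x^k,\varepsilon_k)$ is a local minimizer. So (R) fails, and mere continuity of $\nabla g$ is not enough.

Theorems 8 and 9 thus settle the exactness of (1), over the class of $C^1$ objectives, for constraints with Hölder continuous gradients. The Mangasarian–Fromovitz condition at feasible points is replaced by the error bound (19), and no weaker condition will do.
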